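# Robust Bandit Optimization: The Price of Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit optimization over a convex set in $\mathbb R^d$ when each loss is only $\epsilon$-close to a convex quadratic, for a known $\epsilon$. Up to logarithms, regret bounds take the form $\mathrm{poly}(d)\sqrt T+\kappa\epsilon T$. We determine the exponent of $d$ in the best possible $\kappa$, and find that it depends on the learner's computational power. It is $1/2$ with unlimited computation. It is $1$ with polynomially many calls to an oracle for the action set. It is $3/4$ for polynomial-time learners that are given the action set as a linear program with auxiliary variables; here the lower bound assumes the randomized Exponential Time Hypothesis (ETH). The upper bounds hold with high probability against adaptive adversaries. The lower bounds hold for a single, nearly linear loss observed without noise.

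The exponent $3/4$ comes from a result of independent interest. The diameter of a polytope in $\mathbb R^d$ described by $m$ linear constraints can be approximated in polynomial time within $O((d\log m)^{1/4})$. For $m$ polynomial in $d$, this is roughly the square root of the best factor possible in the oracle model. Under randomized ETH, the exponent $1/4$ is optimal when auxiliary variables are allowed and $m$ is unrestricted.

**Keywords:** Bandit Feedback, Mis-specification, Quadratic Losses, Computational Hardness, Polytope Diameter

## 1. Introduction

In each of $T$ rounds, a learner picks a point $y_t$ in a convex set $\mathcal X\subset\mathbb R^d$ while an adversary picks a loss $f_t$. The learner sees only the number $f_t(y_t)$, and wants small regret

$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(y_t)-\inf_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$

Suggala, Ravikumar and Netrapalli (2021) asked three things of an algorithm for convex quadratic losses. It should be efficient, have $\sqrt T$ regret with high probability against adaptive adversaries, and tolerate losses that are only $\epsilon$-close to quadratics. Their main theorem achieves all three for $\epsilon=O(d/\sqrt T)$. In that range the cost of mis-specification is absorbed by their $\tilde O(d^{16}\sqrt T)$ bound, so its true size remains undetermined.

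Say that a learner has *amplification* $\kappa$ if its expected regret is at most $\tilde O(\mathrm{poly}(d)\sqrt T)+\kappa\epsilon T$. Once $T$ is large, $\kappa$ governs the bound, and $1/\kappa$ is the model error at which the guarantee becomes vacuous. For linear losses the optimal amplification is $\tilde\Theta(\sqrt d)$ (Du et al., 2020; Lattimore et al., 2020). Treating a quadratic as a linear function of its monomials gives $O(d)$. Both bounds rely on optimal experimental designs, which are not known to be efficiently computable on general convex sets.

This leaves two questions. Are convex quadratics less robust than linear functions? Can optimal robustness be attained efficiently?

**This Work.** The answer to both is no. Convex quadratics admit amplification $O(\sqrt d)$ on every convex body. Efficient learners must in general accept polynomially more, and we find the exact exponent for two standard descriptions of $\mathcal X$. For oracles it is $1$, unconditionally. For linear programs with auxiliary variables it is $3/4$, under randomized ETH.

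**Techniques.** There are three ingredients.

1. We reduce the bandit problem to computing a design for *linear* functions. Hessian estimates amplify the model error by the square of the design's quality, so we use them only to choose where to explore. Decisions are driven by gradient estimates, which amplify it only by the first power.
2. We compute designs with a new diameter algorithm. It inscribes an ellipsoid of maximum trace in the polytope. The primal solution gives one chord, the dual solution gives $m$ more, and one of these must be long.
3. For hardness, we turn an algebraic proof system into a linear program of subexponential size. It contains a long vector exactly when a given formula is satisfiable. After a random projection, any learner that is too robust is forced to play a long vector.

**Paper Organization.** Sections 2–4 give background, results and related work. Sections 5 and 6 present and analyze the bandit algorithm. Section 7 computes diameters and designs, and Section 8 concludes. The appendices contain the remaining proofs, including the lower bounds.

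## 2. Problem Setting and Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_W^2=x^\top Wx$, and $\mathrm{sym}(M)=(M+M^\top)/2$. The unit ball is $\mathbb B$. The notation $\tilde O$ hides powers of $\log(dmT/\delta)$.

**Problem Setting.** The set $\mathcal X$ is compact and convex, with nonempty interior. In round $t$ the adversary, knowing the past, chooses a measurable $f_t:\mathcal X\to[-1,1]$ and a convex quadratic $q_t:\mathcal X\to[-1,1]$ with $\sup_{\mathcal X}|f_t-q_t|\le\epsilon$. The learner knows $T$, $\epsilon$ and a confidence level $\delta$. We consider three models of computation.

- **Unlimited.** The learner knows $\mathcal X$ and may compute anything.
- **LP.** The learner receives rational $P,A,b$ with $\mathcal X=\{Pz:Az\le b\}$. The system $Az\le b$ has $m$ rows and a bounded solution set. The running time must be polynomial in $T$ and the input length. Polytopes given by their facets are the case $P=I$.
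- **Oracle.** The learner knows an inner and an outer ball for $\mathcal X$. It may call separation and linear optimization oracles a number of times polynomial in $d$, $T$ and the logarithm of the ratio of the radii.

In the upper bounds we follow the usual convention of ignoring rounding, and treat convex programs of polynomial size as exactly solvable in polynomial time.

Randomized ETH states that bounded-error algorithms for 3SAT need time $2^{\Omega(n)}$ on $n$ variables. By the sparsification lemma, we may assume $O(n)$ clauses (Impagliazzo et al., 2001).

### 2.1. Designs

**Definition 1** Let $\pi$ be a finitely supported distribution on a convex body $F$, with mean $\mu$ and nonsingular covariance $\Sigma$. Its feature map is $\psi(x)=(1,\Sigma^{-1/2}(x-\mu))\in\mathbb R^{d+1}$. We call $\pi$ a *$\kappa$-design* for $F$ if $\|\psi(x)\|\le\kappa$ for all $x\in F$.

The map $\psi$ is affine and $\mathbb E_\pi[\psi\psi^\top]=I$. Every quadratic can be written uniquely as $\psi(x)^\top H\psi(x)$ with $H$ symmetric.

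### 2.2. Gradient and Hessian Estimates

**Proposition 2** *Let $\pi$ be a $\kappa$-design for $F$, let $q=\psi^\top H\psi$, and suppose $|f-q|\le\epsilon$ on $F$. Fix $x\in F$, draw $v,v'\sim\pi$ independently, and set*

$$g=\mathbb E\Big[\big(4f(\tfrac{x+v}2)-f(v)\big)\psi(v)\Big],\qquad H'=\mathbb E\Big[\big(2f(\tfrac{v+v'}2)-f(v)\big)\,\mathrm{sym}\big(\psi(v)\psi(v')^\top\big)\Big].$$

*Then $\|H'-H\|\le3\epsilon$, and for every $z\in F$,*

$$\big|\langle g,\psi(x)-\psi(z)\rangle-\langle\nabla q(x),x-z\rangle\big|\le10\kappa\epsilon.$$

The proof is in Appendix A.

## 3. Main Results

**Theorem 3 (Upper bounds)** *In the setting of Section 2, against any adaptive adversary, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le15\kappa\epsilon T+\tilde O\big(d^5\kappa^4\sqrt T\big)$$

*with probability at least $1-\delta$. One can take $\kappa=O(\sqrt d)$ in the unlimited model, $\kappa=O(d^{3/4}\log^{1/4}(mT))$ in the LP model, and $\kappa=2(d+1)$ in the oracle model.*

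**Theorem 4 (Lower bound in the LP model)** *Assume randomized ETH. Fix $c\ge1$ and $\gamma>0$, and write $L=\log(mT)$. No randomized polynomial-time learner in the LP model guarantees either of the following on all instances:*

$$\text{(a)}\quad \mathbb E\,\mathrm{Reg}_T\le(dL)^c\,T^{1-1/c}+d^{3/4-\gamma}L^c\,\epsilon T,$$

$$\text{(b)}\quad \mathbb E\,\mathrm{Reg}_T\le(dm)^c\,T^{1-1/c}+d^{2/3-\gamma}L^c\,\epsilon T.$$

*This holds even if all losses equal one function that is $\epsilon$-close to a linear function.*

**Theorem 5 (Lower bound in the oracle model)** *Consider a learner that makes at most $n$ oracle calls in $T$ rounds on bodies with $\mathbb B\subseteq\mathcal X\subseteq\sqrt d\,\mathbb B$. Suppose $\epsilon=2\ln(8(n+T))/d<1$. There are such a body and a fixed loss, $\epsilon$-close to a linear function, for which $\mathbb E\,\mathrm{Reg}_T\ge3T/4$. Taking $T$ to be a large polynomial in $d$ shows that amplification $\Omega(d/\log d)$ is necessary.*

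**Theorem 6 (Diameter)** *Let $K=\{Pz:Az\le b\}\subset\mathbb R^d$, where the system has $m$ rows and a nonempty bounded solution set.*

*(a) In expected polynomial time one can find $x,x'\in K$ with*

$$\mathrm{diam}(K)\le\big(4d\ln(8md)\big)^{1/4}\,\|x-x'\|.$$

*(b) Under randomized ETH, for any constants $c,\gamma>0$, no randomized polynomial-time algorithm approximates $\mathrm{diam}(K)$ within $d^{1/4-\gamma}\log^cm$.*

| Model | Amplification achieved | Lower bound |
|---|---|---|
| Unlimited | $O(d^{1/2})$ | $\tilde\Omega(d^{1/2})$ (Du et al., 2020; Lattimore et al., 2020) |
| LP | $\tilde O(d^{3/4})$ | $d^{3/4-\gamma}$ for every $\gamma>0$, under randomized ETH |
| Oracle | $O(d)$ | $\Omega(d/\log d)$ |

*Table 1: Amplification for approximately convex quadratic losses.*

**Remarks.**

- The lower bounds use nearly linear losses. So Table 1 also gives the exponents for mis-specified linear bandits.
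- Theorem 4(a) matches Theorem 3. Part (b) shows that a polynomial gap over $\sqrt d$ remains even if the sublinear term may depend polynomially on $m$.
- The hard instances in Theorems 4 and 6(b) use auxiliary variables, and $\log m$ is a small power of $d$. We do not prove hardness for $P=I$ or for $m=\mathrm{poly}(d)$. The upper bounds cover both cases.
- We have not optimized the coefficient of $\sqrt T$, which is $\tilde O(d^8)$ in the LP model. Much better bounds are known when $\epsilon=0$.

## 4. Related Work

For exactly convex losses, Hazan and Li (2016) and Bubeck et al. (2017) obtained $\sqrt T$ regret using shrinking regions and restarts. Suggala et al. (2021) combined these devices with Hessian estimates, and we borrow all three. Later Newton methods reach $\tilde O(d^{3.5}\sqrt T)$ (Fokkema et al., 2024) and $\tilde O(d^{1.5}\sqrt T)$ (Bakhtiari et al., 2026; He and Zhang, 2026). Rajaraman and Han (2026) prove a lower bound of order $d^{4/3}\sqrt T$. Offline minimization of approximately convex functions was studied by Belloni et al. (2015) and Risteski and Li (2016).

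For linear models, amplification $\tilde O(\sqrt d)$ is known in stochastic, contextual and adversarial settings (Lattimore et al., 2020; Foster et al., 2020; Liu et al., 2024). Implementing these methods directly requires enumerating the actions or maximizing a convex quadratic over them. The standard efficient substitute is the barycentric spanner (Awerbuch and Kleinberg, 2008; Zhu et al., 2022), which gives an $O(d)$-design; see also Hazan and Karnin (2016). Theorem 5 shows that this loss is unavoidable with oracle access, whether or not the learner uses designs.

For the diameter, Brieden et al. (2001) showed that $\Theta(\sqrt{d/\log d})$ is the best factor achievable with polynomially many oracle calls. Theorem 5 combines the ball with a hidden spike from that literature with the truncated linear losses used in mis-specification lower bounds. Nemirovski et al. (1999) obtain $O(\sqrt{\log m})$ when the constraints are symmetric, and we use their randomized rounding. Brieden (2002) gave evidence against constant factors for general polytopes. We know of no earlier polynomial improvement over the oracle bound for general polytopes. Our use of one linear program per constraint resembles the sparse-vector method of Spielman et al. (2012). Hopkins and Tiegel (2026) obtain a comparable improvement in the exponent for $2\to q$ norms.

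Our reduction uses the algebraic checks of the Ligero proof system (Ames et al., 2017). Reductions that enumerate the messages of a short protocol appear in Abboud et al. (2017). Hard instances with few variables and very large alphabets appear in Dinur and Manurangsi (2018).

## 5. Robust Bandit Algorithm

The algorithm runs in *epochs*, each divided into *phases*. Phase $j$ has a focus region $F_j$ and a $\kappa$-design $\pi_j$ for it, with feature map $\psi_j$. For a large universal constant $C$, set

$$N=2+\lfloor d\log_2(2T)\rfloor,\qquad p=\frac1{1000\,d^2N^2\kappa^2},\qquad \eta=\frac p{6\sqrt T},$$

$$\Delta=\frac{C\kappa^2}p\sqrt{T\log(2dT/\delta)},\qquad \xi=3\epsilon T+\Delta,\qquad \beta=5N\kappa^2\xi.$$

**Loss estimates.** Let $I_j$ be the set of rounds played so far in phase $j$. From the matrices $\hat H_t$ computed below, form

$$\hat Q_j(x)=\psi_j(x)^\top\Big(\xi I+\sum_{t\in I_j}\hat H_t\Big)\psi_j(x),\qquad \hat\phi_j=\hat Q_j-\min_{F_j}\hat Q_j.$$

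The term $\xi I$ makes $\hat Q_j$ convex with high probability. If convexity ever fails, the algorithm plays a fixed point in all remaining rounds.

**Focus region.** Suppose $\hat\phi_j(v)\ge192d^2\beta$ for some $v\in F_j$. Let $z$ minimize $\hat Q_j$ over $F_j$, and write $\hat\phi_j(x)=\langle h,x-z\rangle+\|x-z\|_W^2$. Define

$$w=\begin{cases}h/(6\beta)&\text{if }\langle h,v-z\rangle\ge96d^2\beta,\\[2pt] W(v-z)\big/\big(\sqrt{6\beta}\,\|v-z\|_W\big)&\text{otherwise,}\end{cases}\qquad F_{j+1}=\{x\in F_j:|\langle w,x-z\rangle|\le1\}.\tag{1}$$

**Algorithm 1.** Each epoch starts with $j=1$ and $F_1=\mathcal X$. Each phase starts by computing $\pi_j$ and setting the iterate $x_t$ to its mean. In round $t$:

1. Draw $v_t,v_t'\sim\pi_j$ independently. The three *probes* are $v_t$, $(v_t+v_t')/2$ and $(x_t+v_t)/2$, in that order.
2. Play each probe with probability $p/3$, and play $x_t$ with probability $1-p$. Call the played point $y_t$.
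3. For $i=1,2,3$, let $\ell_i=3f_t(y_t)/p$ if probe $i$ was selected, and $\ell_i=0$ otherwise. Set
$$\hat g_t=(4\ell_3-\ell_1)\psi_j(v_t),\qquad \hat H_t=(2\ell_2-\ell_1)\,\mathrm{sym}\big(\psi_j(v_t)\psi_j(v_t')^\top\big).$$
4. Set $x_{t+1}=\arg\min_{x\in F_j}\|\psi_j(x)-\psi_j(x_t)+\eta\hat g_t\|$.
5. **Restart.** If $\min_{F_j}\sum_{i\le j}\hat\phi_i\ge2\beta$, start a new epoch.
6. **Cut.** Otherwise, if some $v\in\mathrm{supp}\,\pi_j$ has $\hat\phi_j(v)\ge192d^2\beta$, start phase $j+1$ with the region (1).

The threshold $\beta$ is much larger than $\kappa\epsilon T$. It enters the regret only through the cost of exploration, where it is multiplied by $p$.

## 6. Analysis

Theorem 3 follows from the next result and the designs of Section 7, since $N\Delta=\tilde O(d^5\kappa^4\sqrt T)$.

**Theorem 7 (Regret)** *If every $\pi_j$ is a $\kappa$-design for $F_j$, then $\mathrm{Reg}_T\le15\kappa\epsilon T+5N\Delta$ with probability at least $1-\delta$.*

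Let $\mathbb E_t$ condition on the past, on $f_t,q_t$, and on the current design. Write $\psi$ for the feature map in use in round $t$. We have $\|\hat g_t\|\le12\kappa/p$ and $\|\hat H_t\|\le6\kappa^2/p$. Apply the scalar and matrix Azuma inequalities (Tropp, 2012), with a union bound over intervals. With probability at least $1-\delta$, each of

$$\Big\|\sum_{I}(\hat H_t-\mathbb E_t\hat H_t)\Big\|,\quad \kappa\Big\|\sum_{I}(\hat g_t-\mathbb E_t\hat g_t)\Big\|,\quad \Big|\sum_{I}\langle\hat g_t-\mathbb E_t\hat g_t,\psi(x_t)\rangle\Big|,\quad \Big|\sum_{I}\big(q_t(y_t)-\mathbb E_tq_t(y_t)\big)\Big|\tag{2}$$

is at most $\Delta$ for every interval $I\subseteq[T]$. We work on this event.

Fix an epoch. At the end of a round in phase $j$, define

$$Q_i=\sum_{t\in I_i}q_t,\qquad \phi_i=Q_i-\min_{F_i}Q_i,\qquad \Phi=\sum_{i\le j}\phi_i.$$

Each $\phi_i$ is convex on $\mathcal X$ and nonnegative on $F_i\supseteq F_j$. One round changes $\phi_j$, and hence $\Phi$, by at most $2$ at any point.

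By Proposition 2 and (2), $\hat Q_i-Q_i=\psi_i^\top E\psi_i$ for a matrix $0\preceq E\preceq2\xi I$. So $\hat Q_i$ is convex and $0\le\hat Q_i-Q_i\le2\kappa^2\xi$ on $F_i$. Therefore

$$|\hat\phi_i-\phi_i|\le2\kappa^2\xi\le\beta/N\quad\text{on }F_i.\tag{3}$$

**Lemma 8 (Cuts)** *In (1), every $x\in F_j$ with $|\langle w,x-z\rangle|\ge1$ has $\phi_j(x)\ge5\beta$. Moreover, $\mathrm{Vol}(F_{j+1})\le\mathrm{Vol}(F_j)/2$.*

**Proof** By optimality of $z$ and convexity, both $\langle h,x-z\rangle$ and $\|x-z\|_W^2$ are nonnegative on $F_j$. Suppose $|\langle w,x-z\rangle|\ge1$. In the first case of (1), the first term is at least $6\beta$. In the second case, the second term is at least $6\beta$ by Cauchy–Schwarz. Now apply (3).

In both cases $\langle w,v-z\rangle\ge4d$, so $F_j$ has width at least $4d/\|w\|$ in direction $w$. Let $s$ be the largest volume of a section of $F_j$ orthogonal to $w$. Taking cones from that section to the two extreme points in direction $w$ gives $\mathrm{Vol}(F_j)\ge4s/\|w\|$. On the other hand, $\mathrm{Vol}(F_{j+1})\le2s/\|w\|$. ∎

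**Lemma 9 (Focus region)** *At the end of every round, before steps 5 and 6, we have $j<N$ and $\Phi\ge5\beta$ on $\mathcal X\setminus F_j$.*

**Proof** We use induction over the rounds of the epoch. First we find $z_0\in F_j$ with $\Phi(z_0)\le4\beta$. In the first round, a minimizer of $\phi_1$ works. In a later round, the previous restart test failed, so (3) gives a point $z_0$ of the previous region at which $\Phi$ was below $3\beta$. By Lemma 8, this point survives a cut. The current round adds at most $2\le\beta$.

Take $x\in\mathcal X\setminus F_j$, and let $x'$ be the last point of the segment from $z_0$ to $x$ that lies in $F_j$. Then $x'$ is on the boundary of a slab added at the end of some phase $i<j$. Lemma 8 gives $\Phi(x')\ge\phi_i(x')\ge5\beta>\Phi(z_0)$. By convexity, $\Phi(x)\ge5\beta$.

Finally, $\Phi$ varies by at most $2T$ on $\mathcal X$. By convexity, $\Phi\le4\beta+1<5\beta$ on $z_0+(\mathcal X-z_0)/(2T)$, so this set lies in $F_j$. Comparing volumes gives $2^{-(j-1)}\ge(2T)^{-d}$, and hence $j<N$. ∎

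**Lemma 10 (One phase)** *Every phase satisfies*

$$\sum_{t\in I_j}q_t(y_t)-\min_{F_j}Q_j\le10\kappa\epsilon|I_j|+4\Delta+194\,p\,d^2\beta.$$

**Proof** Step 4 is projected gradient descent on $\psi_j(F_j)$, a convex set of diameter at most $2\kappa$. Its standard guarantee (Zinkevich, 2003) gives, for all $x\in F_j$,

$$\sum_{t\in I_j}\langle\hat g_t,\psi_j(x_t)-\psi_j(x)\rangle\le\frac{(2\kappa)^2}{2\eta}+\frac{\eta T}2\Big(\frac{12\kappa}p\Big)^2\le\Delta.$$

By (2), Proposition 2 and convexity of $q_t$,

$$\sum_{t\in I_j}q_t(x_t)-\min_{F_j}Q_j\le3\Delta+10\kappa\epsilon|I_j|.$$

Convexity at the two midpoint probes gives

$$\mathbb E_tq_t(y_t)\le\big(1-\tfrac{5p}6\big)q_t(x_t)+\tfrac{5p}6\,\mathbb E_{v\sim\pi_j}q_t(v).$$

No cut occurred before the last round of the phase. So by (3), $\phi_j\le192d^2\beta+\beta+2\le194d^2\beta$ on the support of $\pi_j$. Sum the last display over $I_j$, subtract $\min_{F_j}Q_j$, and use the fourth bound in (2). ∎

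**Proof of Theorem 7** Our parameters satisfy $194Npd^2\beta\le\xi$. Sum Lemma 10 over the phases of an epoch of length $\tau$. For every $x\in\mathcal X$,

$$\sum_{t\in\text{epoch}}\big(q_t(y_t)-q_t(x)\big)\le10\kappa\epsilon\tau+4N\Delta+\xi-\Phi(x).$$

Suppose the epoch ends in a restart. Then $\Phi\ge\beta$ on $F_j$ by (3), and outside $F_j$ by Lemma 9. Since $4N\Delta+\xi\le\beta$, the right side is at most $10\kappa\epsilon\tau$.

For the last epoch, Lemma 9 still gives $\Phi\ge0$ on $\mathcal X$. So the total regret on the $q_t$ is at most $10\kappa\epsilon T+4N\Delta+\xi$. Passing to the $f_t$ adds at most $2\epsilon T$. ∎

## 7. Implementation

Apart from computing designs, each round solves a constant number of convex quadratic programs over $\mathcal X$ intersected with slabs. This takes polynomial time in the LP model. In the oracle model we use the ellipsoid method, which applies because each region contains a copy of $\mathcal X$ scaled by $1/(2T)$.

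### 7.1. Approximating the Diameter

**Proof of Theorem 6(a)** Let $Z=\{z:\langle a_i,z\rangle\le b_i,\ i\le m\}\subset\mathbb R^r$. After translating and restricting to its affine hull, we may assume that $Z$ is full-dimensional and every $a_i$ is nonzero. Solve the second-order cone program

$$\Lambda=\max_{c\in\mathbb R^r,\ S\in\mathbb R^{r\times d}}\Big\{\mathrm{tr}(PS):\ \langle a_i,c\rangle+\|S^\top a_i\|\le b_i\ \text{ for all }i\Big\}.$$

Its feasible set is compact, and Slater's condition holds. By conic duality we also obtain $\lambda_i\ge0$ and $u_i\in\mathbb R^d$ with

$$\|u_i\|\le1,\qquad \sum_i\lambda_ia_i=0,\qquad \sum_i\lambda_iu_ia_i^\top=P,\qquad \sum_i\lambda_ib_i=\Lambda.\tag{4}$$

We construct $m+1$ chords of $K$ and return the longest. Let $D$ be its length.

*Dual chords.* For each $i$, join a maximizer and a minimizer of $\langle u_i,\cdot\rangle$ over $K$. Then $|\langle u_i,x\rangle|\le D$ for all $x\in K-K$.

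Write $s_i(z)=b_i-\langle a_i,z\rangle$. These slacks are nonnegative on $Z$, and (4) gives $\sum_i\lambda_is_i(z)=\Lambda$. For $x=P(z-z')$ with $z,z'\in Z$,

$$\|x\|^2=\sum_i\lambda_i\langle a_i,z-z'\rangle\langle u_i,x\rangle\le D\sum_i\lambda_i\big(s_i(z)+s_i(z')\big)=2\Lambda D.\tag{5}$$

*Primal chord.* Let $\tau=\sqrt{2\ln(8md)}$, and draw $\sigma\in\{\pm1\}^d$ uniformly. By Hoeffding's inequality, with probability at least $1-1/(4d)$ we have $|a_i^\top S\sigma|\le\tau\|S^\top a_i\|$ for all $i$. In that case $c\pm S\sigma/\tau\in Z$.

The variable $\|PS\sigma\|^2$ has mean $\|PS\|_F^2\ge\Lambda^2/d$, and never exceeds $d$ times its mean. So it reaches half its mean with probability at least $1/(2d)$.

Both events hold together with probability at least $1/(4d)$, and we resample until they do. The chord with endpoints $P(c\pm S\sigma/\tau)$ shows that

$$D\ge\frac{2\Lambda}{\tau\sqrt{2d}}=\frac\Lambda{\sqrt{d\ln(8md)}}.$$

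Together with (5), this gives $\mathrm{diam}(K)^2\le2\sqrt{d\ln(8md)}\,D^2$. ∎

### 7.2. Computing Designs

The next lemma is the classical determinant-maximization argument (Kiefer and Wolfowitz, 1960; Khachiyan, 1996), run with an approximate subroutine.

**Lemma 11** *A $2(d+1)$-design for $F$ can be found with polynomially many linear optimizations over $F$. Suppose also that, in any linear image of $F$, we can find a chord within a factor $\alpha\ge1$ of the diameter. Then $O(d\log(2d))$ such calls give a $5\alpha\sqrt{d+1}$-design.*

**Proof** Write $\bar x=(1,x)$ and $M_\pi=\mathbb E_\pi[\bar x\bar x^\top]$, so that $\|\psi(x)\|^2=\bar x^\top M_\pi^{-1}\bar x$. With polynomially many linear optimizations, Awerbuch and Kleinberg (2008) find $v_0,\dots,v_d\in F$ such that every $x\in F$ has $\bar x=\sum_ic_i\bar v_i$ with $|c_i|\le2$. For the uniform distribution $\pi_0$ on these points,

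$$\|\psi(x)\|^2=(d+1)\sum_ic_i^2\le4(d+1)^2.$$

Start from $\pi_0$ and repeatedly find an approximate diameter of $\Sigma^{-1/2}F$. If an endpoint, viewed as a point $v\in F$, has $\|\psi(v)\|^2\ge4(d+1)$, mix the point mass at $v$ into $\pi$ with weight $s=1/(d+1)$. This multiplies $\det M_\pi$ by

$$(1-s)^d\big(1-s+s\|\psi(v)\|^2\big)\ge4/e.$$

We always have $M_\pi\preceq4(d+1)^2M_{\pi_0}$, so there are $O(d\log(2d))$ updates. At termination, $\Sigma^{-1/2}F$ has diameter at most $4\alpha\sqrt{d+1}$. Since $\mu\in F$, the claim follows. ∎

The oracle model uses the first design. The unlimited model takes $\alpha=1$. In the LP model every focus region has at most $m+2T$ constraints, so Theorem 6(a) gives $\alpha=O((d\log(mT))^{1/4})$. To get worst-case polynomial time, stop each resampling loop after $O(d\log(2dT/\delta))$ attempts and reserve half of $\delta$ for these failures. This proves Theorem 3.

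## 8. Conclusion

With unlimited computation, convex quadratic bandits are as robust as linear bandits. Efficiency has a polynomial price: the exponent of the amplification rises from $1/2$ to $1$ for oracles, and under randomized ETH to $3/4$ for linear programs with auxiliary variables.

**Future work.** For polytopes without auxiliary variables, we only locate the exponent in $[1/2,3/4]$. When auxiliary variables and a $\mathrm{poly}(m)\sqrt T$ term are both allowed, we locate it in $[2/3,3/4]$. It would also be useful to remove the knowledge of $\epsilon$, and to optimize the two terms of the regret simultaneously.

## Appendix A. Proof of Proposition 2

First suppose $f=q$. Since $\psi$ is affine,

$$4q(\tfrac{x+v}2)-q(v)=q(x)+2\psi(x)^\top H\psi(v).$$

Hence $g=q(x)(1,0,\dots,0)+2H\psi(x)$. The first coordinate of $\psi(x)-\psi(z)$ is zero, so $\langle g,\psi(x)-\psi(z)\rangle=\langle\nabla q(x),x-z\rangle$. Similarly,

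$$2q(\tfrac{v+v'}2)-q(v)=\psi(v)^\top H\psi(v')+\tfrac12\big(q(v')-q(v)\big).$$

The last term is antisymmetric in $(v,v')$ and contributes nothing to $H'$. The first contributes $H$, because $\mathbb E[\psi\psi^\top]=I$.

For general $f$, the scalar factors in $g$ and $H'$ change by at most $5\epsilon$ and $3\epsilon$. Every unit vector $u$ has $\mathbb E|\langle u,\psi(v)\rangle|\le1$. So $g$ and $H'$ change in norm by at most $5\epsilon$ and $3\epsilon$. Finally, $\|\psi(x)-\psi(z)\|\le2\kappa$. ∎

## Appendix B. Proof of Theorem 5

Both lower bounds use the same losses. Suppose $\mathcal X=-\mathcal X$, $\max_{x\in\mathcal X}\langle\theta,x\rangle=1$ and $\epsilon<1$. Define

$$f_\theta(x)=\langle\theta,x\rangle\,\mathbf 1\{|\langle\theta,x\rangle|>\epsilon\}.\tag{6}$$

This function is $\epsilon$-close to linear and has minimum $-1$. If it is used in every round, the regret is always nonnegative, and equals $T$ when all the feedback is zero.

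Let $R=\epsilon^{-1/2}$, draw $u$ uniformly from the unit sphere, and set

$$\mathcal X_u=\mathrm{conv}(\mathbb B\cup\{\pm Ru\}),\qquad \theta=u/R.$$

Consider the learner's run on $\mathbb B$ with zero feedback. It does not depend on $u$. Its oracle queries and actions determine at most $n+T$ unit directions $w$. For each of them,

$$\Pr\big(|\langle u,w\rangle|\ge1/R\big)\le2e^{-d/(2R^2)}=\frac1{4(n+T)}.$$

So with probability at least $3/4$, all these directions have $|\langle u,w\rangle|<1/R$.

On this event, the unique maximizer of $\langle w,\cdot\rangle$ over $\mathcal X_u$ is $w$. Likewise, a query $x\notin\mathbb B$ is separated from $\mathcal X_u$ by the tangent hyperplane to $\mathbb B$ at $x/\|x\|$. We let the oracle give the answer for $\mathbb B$ whenever it is valid. Every action has $|\langle\theta,y_t\rangle|<R^{-2}=\epsilon$, so its feedback is zero. The run on $(\mathcal X_u,f_\theta)$ therefore coincides with the run on $\mathbb B$, and has regret $T$. Averaging over $u$ completes the proof. ∎

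## Appendix C. Proof of Theorems 4 and 6(b)

### C.1. A linear program for a formula

Start with a 3SAT formula with linearly many clauses. A clause holds exactly when the sum of its three literals equals $1+s+s'$ for two new Boolean variables $s,s'$. After padding, satisfiability becomes solvability of

$$\sum_{a\in[B^2]}\sum_{b\in[B]}C_{l,a,b}\,w_{a,b}=e_l\quad(l\in[n]),\qquad w\in\{0,1\}^{B^2\times B},\tag{7}$$

where $n=B^3$ is linear in the size of the formula. All asymptotics below are as $B\to\infty$.

Fix a large integer constant $J\ge2$, and let $k=n^{2J}$. Choose a prime field $\mathbb F$ with $nk^2<|\mathbb F|\le2nk^2$. The Boolean solutions of (7) over $\mathbb F$ are the same as over the integers. Define three linear spaces of univariate polynomials over $\mathbb F$:

- $\mathcal P_1$ contains those of degree less than $B$.
- $\mathcal P_2$ contains those of degree less than $2B$ that vanish on $[B]$.
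- $\mathcal P_3$ contains those of degree less than $2B$ whose values on $[B]$ sum to zero.

Let $C_{l,a}\in\mathcal P_1$ satisfy $C_{l,a}(b)=C_{l,a,b}$ for $b\in[B]$.

A *cell* is a triple $(i,\sigma,\omega)\in[k]\times\mathbb F^{B^2}\times[4^B]$. We call $i$ its *position* and $\omega$ its *tag*. Let $D$ be the number of cells. For $l\in[n]$, define the following functions of a cell, which ignore the tag:

$$\chi_{1,l}=\sigma_l,\qquad \chi_{2,l}=\sigma_l^2-\sigma_l,\qquad \chi_{3,l}=\sum_aC_{l,a}(i)\,\sigma_a-e_l/B.$$

Here $\sigma_l=0$ for $l>B^2$.

A *challenge* is a vector $\zeta\in\mathbb F^{2B}$. An *answer* is a list $U=(U_{s,h})_{s\in[3],h\in[2B]}$ with $U_{s,h}\in\mathcal P_s$. The pair $(\zeta,U)$ *accepts* a cell if

$$U_{s,h}(i)=\sum_{l=1}^n\zeta_h^{\,l}\,\chi_{s,l}(i,\sigma)\qquad\text{for all }s,h.$$

Let $\mathcal M_{\zeta,U}\subset\mathbb R^D$ consist of the vectors that are supported on accepted cells and have $\ell_1$ mass at most $1$ at each position. Set

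$$\mathcal M=\bigcap_\zeta\ \mathrm{conv}\Big(\bigcup_U\mathcal M_{\zeta,U}\Big).$$

This set is symmetric and has an explicit linear program. For each $\zeta$, introduce a probability vector $(\lambda_{\zeta,U})_U$ and write $\mu=\sum_U(\mu^+_{\zeta,U}-\mu^-_{\zeta,U})$. Require $\mu^\pm_{\zeta,U}$ to be nonnegative and supported on accepted cells, with combined mass at most $\lambda_{\zeta,U}$ at each position. There are $|\mathbb F|^{2B}$ challenges and at most $|\mathbb F|^{12B^2}$ answers. So $D$, the size of the program and its construction time are all $2^{O(B^2\log B)}$.

**Lemma 12** *If (7) is solvable, there are $\sigma^1,\dots,\sigma^k$ such that*

$$\mu^*=\sum_{i=1}^ks_i\,\mathbf e_{(i,\sigma^i,\omega_i)}\in\mathcal M\tag{8}$$

*for all signs $s_i$ and all tags $\omega_i$, where $\mathbf e$ denotes a standard basis vector. Otherwise every $\mu\in\mathcal M$ has $\|\mu\|^2\le2B$.*

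**Proof** *Solvable case.* Let $W_a\in\mathcal P_1$ interpolate row $a$ of a solution, and put $\sigma^i=(W_a(i))_a$. On the cells in (8), the functions $\chi_{s,l}$ are evaluations of

$$W_l\in\mathcal P_1,\qquad W_l^2-W_l\in\mathcal P_2,\qquad \sum_aC_{l,a}W_a-e_l/B\in\mathcal P_3,\tag{9}$$

with $W_l=0$ for $l>B^2$. For each challenge, the corresponding linear combinations of these polynomials form an answer that accepts all these cells.

*Unsolvable case.* Let $V$ be any set of $2B$ cells with distinct positions. We claim that some $\chi_{s,l}$ agrees on $V$ with no member of $\mathcal P_s$. Suppose otherwise. The conditions for $s=1$ provide polynomials $W_a\in\mathcal P_1$. The other two polynomials in (9) have degree less than $2B$, and agree at $2B$ points with members of $\mathcal P_2$ and $\mathcal P_3$. So they belong to those spaces. Then $w_{a,b}=W_a(b)$ solves (7), a contradiction.

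Fix such a pair $(s,l_0)$. Choose a linear functional $\vartheta$ on $\mathbb F^V$ that vanishes on the evaluations of $\mathcal P_s$ but not on $\chi_{s,l_0}|_V$. The polynomial $\sum_l\vartheta(\chi_{s,l}|_V)X^l$ is nonzero and has degree at most $n$. If some answer to $\zeta$ accepts all of $V$, then every $\zeta_h$ is a root of it. This happens for at most a fraction $(n/|\mathbb F|)^{2B}<k^{-4B}$ of the challenges.

Now take $\mu\in\mathcal M$. Call a cell *heavy* if its entry has magnitude at least $1/k$. Since $\|\mu\|_1\le k$, there are at most $k^2$ heavy cells, and at most $k^{4B}$ choices of $V$ among them. By a union bound, there is a challenge for which every answer accepts heavy cells in at most $2B-1$ positions.

Decomposing $\mu$ according to this challenge shows that its heavy cells carry $\ell_1$ mass at most $2B-1$. All entries have magnitude at most $1$, so

$$\|\mu\|^2\le(2B-1)+\|\mu\|_1/k\le2B.\qquad∎$$

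### C.2. Projecting to dimension $d$

Let $d\in\{k^2,k^{3/2}\}$, so that $kn^2\le d\le k^2$. Draw $G\in\{\pm1\}^{d\times D}$ uniformly.

The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) bounds $\mathbb E\sup_{\mu\in S}\big|\|G\mu\|-\sqrt d\|\mu\|\big|$ by a constant times $\mathbb E\sup_{\mu\in S}|\langle g,\mu\rangle|$, where $g$ is standard Gaussian. For the unit $\ell_1$ ball $S$, this is $O(\sqrt{\log D})=o(\sqrt n)$. By Markov's and Hoeffding's inequalities, with probability $1-o(1)$,

$$\big|\|G\mu\|-\sqrt d\|\mu\|\big|\le\sqrt n\,\|\mu\|_1\ \ \text{for all }\mu,\qquad |\langle G_u,G_{u'}\rangle|\le\sqrt{dn}\ \ \text{for all cells }u\ne u',\tag{10}$$

where $G_u$ is the column of cell $u$. Fix such a $G$, and define

$$\mathcal X=\big\{x\in G\mathcal M+[-1,1]^d:\ \|G^\top x\|_\infty\le2d\big\}.$$

This body is symmetric, contains $[-1,1]^d$, and has an LP description with $\log m=O(B^2\log B)$. Put $\rho=2k\sqrt n$.

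**Lemma 13** *If (7) is unsolvable, then $\mathcal X\subseteq\rho\mathbb B$. If it is solvable, choose the signs and tags in (8) independently and uniformly, and let $x^*=G\mu^*$. Then:*

*(i) $\|x^*\|^2\ge dk/4$, and $x^*\in\mathcal X$ with probability $1-o(1)$.*

*(ii) For every fixed $y\in\mathcal X\cap\rho\mathbb B$ and every integer $j\ge1$,*

$$\Pr\Big(|\langle x^*,y\rangle|>4(kn)^{3/2}+2d(j-1)\Big)\le(d/4^B)^j+2e^{-n/2}.$$

**Proof** In the unsolvable case, Lemma 12 and (10) bound the norm of every point of $\mathcal X$ by $\sqrt{2Bd}+k\sqrt n+\sqrt d\le\rho$.

(i) By (10), $\|x^*\|\ge\sqrt{dk}-k\sqrt n\ge\sqrt{dk}/2$. Fix the tags and a cell $u$. The product $\langle G_u,x^*\rangle$ consists of at most one term $\pm d$, plus a random signed sum whose squared coefficients total at most $kdn\le d^2/n$. That sum exceeds $d$ in magnitude with probability at most $2e^{-n/2}$. Take a union bound over the $D=2^{o(n)}$ cells.

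(ii) Call a cell $u$ *exposed* if $|\langle G_u,y\rangle|>4kn$. Fewer than $d$ cells are exposed. Otherwise, let $\mu$ carry the signs of these inner products on $d$ exposed cells, and be zero elsewhere. Then (10) gives the contradiction

$$4knd<\langle G\mu,y\rangle\le(d+d\sqrt n)\rho\le4knd.$$

Any $j$ given cells all occur in (8) with probability at most $4^{-Bj}$. So, except with probability $(d/4^B)^j$, at most $j-1$ exposed cells occur. Each contributes at most $2d$ to $|\langle x^*,y\rangle|$, because $y\in\mathcal X$.

Given the tags, the remaining cells contribute a random signed sum whose squared coefficients total at most $16k^3n^2$. It exceeds $4(kn)^{3/2}$ in magnitude with probability at most $2e^{-n/2}$. ∎

**Proof of Theorem 6(b)** Take $d=k^2=n^{4J}$. By Lemma 13, the diameter of $\mathcal X$ is at most $4k\sqrt n$ in the unsolvable case, and at least $k^{3/2}$ in the solvable case. The ratio is $d^{1/4}/(4\sqrt n)$. Since $\log m\le n$, for large $J$ this exceeds $d^{1/4-\gamma}\log^cm$. Such an approximation would decide 3SAT in randomized time $2^{o(n)}$. ∎

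### C.3. Main argument for Theorem 4

Suppose a learner has guarantee (a) or (b). Choose parameters as follows, and set $\epsilon=n^2d^{-\nu}$.

| Guarantee | $d$ | $\nu$ | $T$ | $j$ |
|---|---|---|---|---|
| (a) | $k^2$ | $3/4$ | $2^B$ | $1$ |
| (b) | $k^{3/2}$ | $2/3$ | $2^{\lceil B^{5/2}\rceil}$ | $n$ |

In both cases $L\le n$, and the coefficient of $T^{1-1/c}$ is $T^{o(1)}$. The second term of the guarantee is at most $n^{c+2}d^{-\gamma}T$. So for large $J$ the expected regret is $o(T)$. The parameters also satisfy

$$T\big((d/4^B)^j+2e^{-n/2}\big)=o(1),\qquad \frac{4(kn)^{3/2}+2d(j-1)}{dk/4}\le\epsilon<1.\tag{11}$$

To decide the formula, draw $G$, construct $\mathcal X$, and run the learner for $T$ rounds with zero feedback. Answer "satisfiable" exactly when some action has norm greater than $\rho$. This takes time $\mathrm{poly}(m,T)=2^{o(n)}$. We check correctness when (10) holds.

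If the formula is unsatisfiable, all actions lie in $\mathcal X\subseteq\rho\mathbb B$, and the answer is correct.

Suppose it is satisfiable, but the run stays in $\rho\mathbb B$ with probability at least $1/4$. Draw $x^*$ as in Lemma 13, independently of the run, and put

$$\theta=x^*\big/\max_{x\in\mathcal X}\langle x^*,x\rangle.$$

When $x^*\in\mathcal X$, the denominator is at least $dk/4$. By Lemma 13, (11) and a union bound over the rounds, with probability at least $1/4-o(1)$ every action satisfies $|\langle\theta,y_t\rangle|\le\epsilon$.

Fix a value of $\theta$ for which this holds with probability at least $1/5$ over the learner's randomness. On that event, the run against the loss $f_\theta$ in (6) coincides with the zero-feedback run, and has regret $T$. The expected regret against $f_\theta$ is then at least $T/5$, which contradicts the guarantee.

So a satisfiable formula is recognized with probability at least $3/4-o(1)$. This contradicts randomized ETH. ∎
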